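# A Direct Proof of Asymptotic Normality for Approximate U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the limit theorem behind the kernel Stein test for latent variable models of Kanagawa et al. (2023). The theorem concerns U-statistics whose sampling law changes with the sample size. We use the symmetry of the sample to write the derivative of the characteristic function as a single expectation, and estimate it with Hölder's inequality. The proof needs no Hoeffding decomposition, central limit theorem or Berry–Esseen bound, and it treats positive and zero limiting variance together. We also give an elementary proof that the jackknife variance estimator is consistent, which removes a fourth-moment assumption from the guarantee for the test.

## 1 Introduction

Many kernel tests are calibrated by the limiting distribution of a U-statistic. When the statistic is computed from simulated quantities, the law of its inputs depends on the simulation effort, which must grow with the sample size. The relative goodness-of-fit test of Kanagawa et al. (2023) is an example: it compares two latent variable models using Markov chain samples of their latent variables.

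This article concerns the main theorem of that paper, which states that such an *approximate U-statistic* is asymptotically normal. The original proof has two cases. For positive limiting variance, it invokes the Berry–Esseen theorem for U-statistics (Callaert and Janssen, 1978), a much deeper result than the one being proved. For zero variance, it uses the variance formula of Hoeffding (1948).

The simplest existing route that we know is the projection method (Hoeffding, 1948; van der Vaart, 1998, Chapter 12). One splits the statistic into a sum of independent terms and a degenerate remainder, shows that the remainder is negligible, and applies a central limit theorem to the sum. Dehling et al. (2023, Section 3.1) carry this out for triangular arrays. Other array results are given by Löwe and Terveer (2021) and DiCiccio and Romano (2022).

An alternative is the local dependence method of Stein (1972), in which one deletes the terms that depend on a given summand. Barbour et al. (1989) used two successive deletions to obtain normal approximations under third moments, and Chen and Röllin (2010) developed this into a general theory of couplings. Tikhomirov (1980) replaced the Stein equation by a differential equation for the characteristic function. Eichelsbacher and Rednoß (2021) combined his approach with the decomposition of Barbour et al.

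In the present work, we show that for a U-statistic these ideas reduce to one identity and one inequality. By symmetry, the sums over dependency neighborhoods collapse to a function of three observations, and deleting those three barely changes the statistic. The deletions and the differential equation belong to the authors above. Our contribution is the resulting short proof, which uses none of their theorems.

Section 2 recalls the statistical setting. Section 3 states the results and compares the argument with earlier ones. Complete proofs are in Appendix A.

## 2 Kernel Stein discrepancies and approximate U-statistics

This section explains where the statistic comes from. The proofs do not depend on its details.

Let $x_1,\dots,x_n$ be i.i.d. from a distribution $R$ on $\mathbb R^D$. Let $P$ be a model with density $p$ and score $\mathbf s_p=\nabla\log p$, and let $k$ be a smooth positive definite kernel. Under regularity conditions, the squared kernel Stein discrepancy is $\mathrm{KSD}^2(P\Vert R)=\mathbb E[h_p(x_1,x_2)]$ (Chwialkowski et al., 2016; Liu et al., 2016), where, with $k=k(x,x')$,

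$$
h_p(x,x')=\mathbf s_p(x)^\top\mathbf s_p(x')\,k+\mathbf s_p(x)^\top\nabla_{x'}k+\mathbf s_p(x')^\top\nabla_xk+\nabla_x^\top\nabla_{x'}k .
$$

For discrete data, differences replace derivatives.

The score of a latent variable model $p(x)=\int p(x|z)\,\mathrm dP_Z(z)$ is usually intractable. Kanagawa et al. (2023) estimate $\mathbf s_p(x_i)$ by averaging $\nabla_x\log p(x_i|z)$ over a fixed number of states $\mathbf z_i^{(t)}$ of a Markov chain. The chain targets the posterior given $x_i$ and has burn-in length $t$. A second model $Q$ is handled in the same way, with states $\mathbf w_i^{(t)}$.

The chains for different observations are run independently, so the triples $Y_i^{(t)}=(x_i,\mathbf z_i^{(t)},\mathbf w_i^{(t)})$ are i.i.d. for each $t$. The resulting estimate of

$$
\mu_{P,Q}=\mathrm{KSD}^2(P\Vert R)-\mathrm{KSD}^2(Q\Vert R)
$$

is a U-statistic in these triples. It is generally biased for finite $t$.

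## 3 Asymptotics of the relative test

We first treat a general approximate U-statistic and its variance estimator, and then return to the test.

### 3.1 Problem setup

Let $\{\gamma_t\}_{t\ge1}$ be probability measures on a measurable space $\mathcal Y$, and let $h:\mathcal Y\times\mathcal Y\to\mathbb R$ be symmetric and measurable. For $Y_1^{(t)},\dots,Y_n^{(t)}$ i.i.d. from $\gamma_t$, define

$$
U_n^{(t)}=\frac1{n(n-1)}\sum_{i\ne j}h\bigl(Y_i^{(t)},Y_j^{(t)}\bigr).
$$

Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For independent $Y,Y'\sim\gamma_t$, set

$$
\theta_t=\mathbb E[h(Y,Y')],\qquad 
\nu_t=\|h(Y,Y')-\theta_t\|_3,\qquad 
\sigma_t^2=4\operatorname{Var}\bigl[\mathbb E[h(Y,Y')\mid Y]\bigr].
$$

### 3.2 Limiting distribution and variance estimation

The following is the asymptotic normality theorem of Kanagawa et al. (2023, Section 3.2).

**Theorem 1 (Asymptotic normality).** *Suppose that $\limsup_{t\to\infty}\nu_t<\infty$ and $\sigma_t^2\to\sigma^2$. Let $\theta\in\mathbb R$, and let $t=t(n)\to\infty$ satisfy $\sqrt n(\theta_t-\theta)\to0$. If $\sigma>0$, then*

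$$
\sqrt n\bigl(U_n^{(t)}-\theta\bigr)\overset{d}{\to}\mathcal N(0,\sigma^2)\qquad(n\to\infty).
$$

*If $\sigma=0$, then $\sqrt n(U_n^{(t)}-\theta)\to0$ in probability.*

The proof is in Appendix A.1. The original statement also takes $\mathcal Y$ to be Polish and $\theta$ to be the mean of $h$ under a product measure $\gamma\otimes\gamma$. We need neither restriction.

To use the theorem for testing, we must estimate $\sigma^2$. Let $U_{n,-i}^{(t)}$ be the U-statistic of the sample without its $i$-th point. The jackknife estimator (Arvesen, 1969) is

$$
v_{n,t}=(n-1)\sum_{i=1}^n\bigl(U_{n,-i}^{(t)}-U_n^{(t)}\bigr)^2 .
$$

**Lemma 2 (Jackknife consistency).** *Suppose that $\sigma_t^2\to\sigma^2$, and let $n,t\to\infty$ at any relative rate.*

*(a) If $\limsup_t\mathbb E[h(Y_1^{(t)},Y_2^{(t)})^4]<\infty$, then $\mathbb E(v_{n,t}-\sigma^2)^2\to0$.*

*(b) If $\limsup_t\nu_t<\infty$, then $\mathbb E|v_{n,t}-\sigma^2|\to0$.*

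Part (a) is due to Kanagawa et al. (2023), who expand $v_{n,t}$ into U-statistics of degrees two, three and four. Appendix A.2 obtains both parts by counting overlapping indices.

### 3.3 Test procedure

Take $U_n^{(t)}$ to be the estimate of $\mu_{P,Q}$ from Section 2. The test at level $\alpha\in(0,1)$ rejects $H_0:\mu_{P,Q}\le0$ when

$$
\sqrt n\,U_n^{(t)}>\sqrt{v_{n,t}}\;\Phi^{-1}(1-\alpha),
$$

where $\Phi$ is the standard normal distribution function. Its original guarantee assumes bounded fourth moments. Part (b) of Lemma 2 makes this unnecessary.

**Corollary 3.** *Suppose that the assumptions of Theorem 1 hold with $\theta=\mu_{P,Q}$ and $\sigma>0$. Then*

$$
\sqrt n\bigl(U_n^{(t)}-\mu_{P,Q}\bigr)/\sqrt{v_{n,t}}\overset{d}{\to}\mathcal N(0,1).
$$

*The rejection probability tends to $0$, $\alpha$ or $1$ according as $\mu_{P,Q}$ is negative, zero or positive.*

*Proof.* By Lemma 2(b), $v_{n,t}\to\sigma^2>0$ in probability. In particular, the ratio is defined with probability tending to one. Its limit follows from Theorem 1 and Slutsky's lemma. The statistic $\sqrt n\,U_n^{(t)}/\sqrt{v_{n,t}}$ equals this ratio plus $\sqrt n\,\mu_{P,Q}/\sqrt{v_{n,t}}$. In the three cases, the added term tends in probability to $-\infty$, $0$ and $+\infty$, respectively. ∎

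### 3.4 Comparison with earlier proofs

The only limit theorem used to prove Theorem 1 is Lévy's continuity theorem: if the characteristic functions of $X_n$ converge pointwise to that of $X$, then $X_n\overset d\to X$ (van der Vaart, 1998, Theorem 2.13). The proof never divides by a variance, so the case $\sigma=0$ needs no separate estimate.

The projection proof has four stages:

1. Construct the linear and degenerate parts of the kernel.
2. Show that the degenerate terms are orthogonal, and bound the variance of their sum.
3. Verify Lyapunov's or Lindeberg's condition for the linear part, and apply the central limit theorem for triangular arrays.
4. Recombine the two parts.

Our argument works with the statistic as a whole. Identity (3) below is the usual count of overlapping pairs behind the variance of a U-statistic, with a bounded weight kept inside the expectation. A count of this kind is already needed in stage 2, where it only disposes of the remainder. With the weight, it produces the Gaussian limit. If the central limit theorem for arrays is granted, the two arguments have similar length. The saving is that ours is complete at that length, whereas projection has reduced the problem to another limit theorem.

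The closest earlier arguments are those of Barbour et al. (1989), Chen and Röllin (2010, Section 1.2 and Corollary 2.3), and Eichelsbacher and Rednoß (2021, Lemma 3.3). Our $W_2$, $W_3$ and $K$ play the roles of $W'$, $W''$ and $G\tilde D$ in Chen and Röllin's notation, and the integral $\xi$ corresponds to their equation (1.12). The first two works require solutions of the Stein equation and bounds on their derivatives. The third uses first- and second-order Taylor remainders summed over nested neighborhoods. These tools give rates of convergence for general dependence structures, but Theorem 1 needs none of them.

## 4 Conclusion

We have derived the asymptotic normality of approximate U-statistics from the symmetry of the sample and the small effect of deleting three observations. Together with a counting argument for the jackknife, this establishes the level and consistency of the relative kernel Stein test under a third-moment condition. As in the original work, the bias condition $\sqrt n(\theta_t-\theta)\to0$ must be checked for the sampler in use, and the calibration of the test requires $\sigma>0$.

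## A Proofs

Throughout, $n\ge3$ and $t$ is large enough that $\nu_t<\infty$. We write $Y_i=Y_i^{(t)}$ and, for $i\neq j$, $H_{ij}=h(Y_i,Y_j)-\theta_t$. Then

$$
\mathbb EH_{12}=0,\qquad\|H_{12}\|_3=\nu_t,\qquad4\,\mathbb E[H_{12}H_{13}]=\sigma_t^2. \tag{1}
$$

The last equality holds because $H_{12}$ and $H_{13}$ are conditionally i.i.d. given $Y_1$.

### A.1 Asymptotic normality

*Proof of Theorem 1.* With $c=2/\{\sqrt n(n-1)\}$, define

$$
W_r=c\sum_{r<i<j\le n}H_{ij},\qquad 
\Delta=c\sum_{i\le3,\ i<j\le n}|H_{ij}|,\qquad 
K=\frac{2H_{12}^2+4(n-2)H_{12}H_{13}}{n-1}.
$$

Thus $W:=W_0=\sqrt n(U_n^{(t)}-\theta_t)$, and $W_r$ is independent of $(Y_1,\dots,Y_r)$. Both $W$ and $W_2$ lie within $\Delta$ of $W_3$. The sum defining $\Delta$ has at most $3(n-1)$ terms, so the triangle and Hölder inequalities give

$$
\|\Delta\|_3\le6\nu_t/\sqrt n,\qquad\|K\|_{3/2}\le4\nu_t^2. \tag{2}
$$

**The identity.** For $s\in\mathbb R$, let $\varphi(s)=\mathbb Ee^{\mathrm isW}$ and $\xi=\int_0^1e^{\mathrm is\{uW+(1-u)W_2\}}\,\mathrm du$, so that $e^{\mathrm isW}-e^{\mathrm isW_2}=\mathrm is(W-W_2)\xi$. Then

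$$
\begin{aligned}
\varphi'(s)=\mathrm i\,\mathbb E\bigl[We^{\mathrm isW}\bigr]
&=\mathrm i\sqrt n\,\mathbb E\bigl[H_{12}e^{\mathrm isW}\bigr]\\
&=\mathrm i\sqrt n\,\mathbb E\bigl[H_{12}(e^{\mathrm isW}-e^{\mathrm isW_2})\bigr]\\
&=-\frac{2s}{n-1}\,\mathbb E\Bigl[H_{12}\,\xi\,\Bigl\{H_{12}+\sum_{j=3}^n(H_{1j}+H_{2j})\Bigr\}\Bigr]\\
&=-s\,\mathbb E[K\xi].
\end{aligned}\tag{3}
$$

The first line uses the symmetry of $W$ in the observations. The second holds because $H_{12}$ is centered and independent of $W_2$. The third writes out $W-W_2$. For the fourth, $H_{12}\xi$ is unchanged by swapping $Y_1$ and $Y_2$ or by permuting $Y_3,\dots,Y_n$, so each of the $2(n-2)$ terms in the sum may be replaced by $H_{13}$.

**The inequality.** Put $\kappa=\mathbb EK$. By (1),

$$
\kappa=\frac{2\,\mathbb EH_{12}^2+(n-2)\sigma_t^2}{n-1}\ge0 .
$$

The variable $\eta=e^{\mathrm isW_3}$ is independent of $K$. Since $w\mapsto e^{\mathrm isw}$ is $|s|$-Lipschitz, both $\xi$ and $e^{\mathrm isW}$ lie within $|s|\Delta$ of $\eta$. Hence (3), Hölder's inequality and (2) give

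$$
\begin{aligned}
|\varphi'(s)+\kappa s\varphi(s)|
&=|s|\,\Bigl|\mathbb E[K(\eta-\xi)]+\mathbb E[K]\,\mathbb E[e^{\mathrm isW}-\eta]\Bigr|\\
&\le2s^2\|K\|_{3/2}\|\Delta\|_3\le\frac{48\nu_t^3s^2}{\sqrt n}.
\end{aligned}\tag{4}
$$

**The limit.** Integrating the derivative of $e^{\kappa u^2/2}\varphi(u)$ from $0$ to $s$ and applying (4), we obtain

$$
\bigl|\varphi(s)-e^{-\kappa s^2/2}\bigr|
=\Bigl|\int_0^se^{-\kappa(s^2-u^2)/2}\{\varphi'(u)+\kappa u\varphi(u)\}\,\mathrm du\Bigr|
\le\frac{16\nu_t^3|s|^3}{\sqrt n}. \tag{5}
$$

Now let $n\to\infty$ with $t=t(n)$. Since $\nu_t$ is eventually bounded, the right side of (5) tends to zero and $\kappa\to\sigma^2$. The characteristic function of $\sqrt n(U_n^{(t)}-\theta)$ is $e^{\mathrm is\sqrt n(\theta_t-\theta)}\varphi(s)$, which therefore tends to $e^{-\sigma^2s^2/2}$. Lévy's continuity theorem gives convergence in distribution to $\mathcal N(0,\sigma^2)$. When $\sigma=0$, the limit is the constant $0$, so the convergence holds in probability. ∎

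### A.2 Consistency of the jackknife

*Proof of Lemma 2.* We start from the classical expression of the jackknife through row sums (see, e.g., Callaert and Veraverbeke, 1981). Set $H_{ii}=0$, $S_i=\sum_jH_{ij}$ and $S=\sum_iS_i$. Then

$$
U_{n,-i}^{(t)}-U_n^{(t)}=\frac{S-2S_i}{(n-1)(n-2)}-\frac S{n(n-1)}=\frac{2(S/n-S_i)}{(n-1)(n-2)} .
$$

For $a=(i,j,i',j')\in\{1,\dots,n\}^4$, let $X_a=4H_{ij}(H_{ij'}-H_{i'j'})$, and let $\bar X=n^{-4}\sum_aX_a$. Since $\sum_aX_a=4(n\sum_iS_i^2-S^2)=4n\sum_i(S_i-S/n)^2$, we have

$$
v_{n,t}=\frac{n^3}{(n-1)(n-2)^2}\,\bar X .
$$

The prefactor tends to one, so it suffices to prove both claims for $\bar X$. The assumption in (a) implies that in (b), so in either case $\nu_t$ is bounded for large $t$.

By Hölder's inequality, $\|X_a\|_{3/2}\le8\nu_t^2$. If the entries of $a$ are distinct, then $\mathbb EX_a=\sigma_t^2$ by (1). The other tuples form a proportion at most $6/n$ of the total. Hence $\mathbb E\bar X\to\sigma^2$.

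The variables $X_a$ and $X_b$ are independent unless $a$ and $b$ share an entry, which happens for a proportion at most $16/n$ of the pairs $(a,b)$. By the Cauchy–Schwarz inequality, whenever the variables $\psi(X_a)$ are square integrable,

$$
\operatorname{Var}\Bigl[n^{-4}\sum_a\psi(X_a)\Bigr]\le\frac{16}n\max_a\mathbb E\bigl[\psi(X_a)^2\bigr]. \tag{6}
$$

For (a), take $\psi(x)=x$. The norms $\|X_a\|_2\le8\|H_{12}\|_4^2$ are bounded for large $t$, so $\operatorname{Var}[\bar X]\to0$.

For (b), take $\psi(x)=x\,\mathbf 1\{|x|\le M\}$ with $M=n^{1/3}$. Since $|x-\psi(x)|\le|x|^{3/2}/\sqrt M$, inequality (6) gives

$$
\mathbb E|\bar X-\mathbb E\bar X|\le\frac{4M}{\sqrt n}+\frac{2(8\nu_t^2)^{3/2}}{\sqrt M}\to0 .
$$

Together with $\mathbb E\bar X\to\sigma^2$, these limits prove (a) and (b). ∎
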